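# Freezing the Latent Outcomes Once: Global Selection Consistency and Its Exact Price in Latent Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection in a latent regression model becomes as cheap as in linear regression if all models can be scored from one set of precomputed cross-products. Existing guarantees for such schemes hold near the null model, or under special designs, or for a target other than the true model. We determine when freezing is globally valid and what it costs. For tobit, STAR and Poisson log-normal regression, we construct cross-products weighted by fixed functions of the observed outcome. They give consistent selection for every bounded, well-conditioned design, with unknown latent variance $\sigma^2$ and with exponentially many candidate covariates. For the two count models, the effective sample size is $n\exp\{-(9/32+o(1))(\log\log n)^2/\sigma^2\}$. A matching lower bound shows that no collection of precomputed sums, recorded with a small error, can improve the constant $9/32$. In effect, a frozen scheme can use the counts above $(\log n)^{3/4}$ and no others. For probit regression, no such scheme is consistent.

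## 1 Introduction

Many models for censored, count and binary data rest on a latent Gaussian regression

$$
z_i=\eta_i+\sigma\varepsilon_i,\qquad \eta_i=\alpha+\mathbf x_i^\top\boldsymbol\beta,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n, \tag{1}
$$

with $p$ candidate covariates. We consider four links from $z_i$ to the observed outcome:

- tobit, $y_i=\max(z_i,0)$;
- STAR (Kowal and Canale, 2020), $y_i=\lfloor e^{z_i}\rfloor$;
- Poisson log-normal (PLN), $y_i\mid z_i\sim\mathcal P(e^{z_i})$;
- probit, $y_i=\mathbb 1(z_i>0)$ with $\sigma=1$.

Comparing subsets of covariates is expensive because each subset requires an iterative fit involving all $n$ latent variables. Zens and Steel (2025) remove this cost by freezing the latent outcomes at their conditional means under the null model. Their approximate variational Bayes (AVB) algorithm fits every model from the same cross-products. They justify it by an expansion around $\boldsymbol\beta=0$ and leave a global theory open. A later version (Zens, Steel and Szabó, 2026) gives an exact shrinkage identity and further numerical evidence.

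Away from the null, the choice of what to freeze matters. Let $T(y)$ be any nondecreasing, nonconstant pseudo-outcome of polynomial growth. Its mean is analytic and strictly increasing in $\eta$, and is bounded below by $T(0)$. It is therefore not affine on any interval. If $\eta=x_1$ is uniform on $[-1,1]$, some irrelevant covariate $x_2=x_1^j$ must then have a nonzero population coefficient in the regression of $T(y)$ on $(1,x_1,x_2)$.

In this article we ask whether *any* statistics can be frozen once and still identify the true model, whatever the design. First, we construct such statistics for tobit, STAR and PLN regression. They consist of one weighted Gram matrix and one vector, need no preliminary fit, and give a closed-form score for every model. Second, we find the exact loss of information for count data, with a lower bound that covers arbitrary precomputed sums. For $p$ a small power of $n$ and at most $\log n$ active covariates, the results are as follows, where $\beta_{\min}$ is the smallest nonzero $|\beta_j|$.

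| Link | Consistent selection from frozen statistics |
|---|---|
| Tobit | possible if $n\beta_{\min}^2/\log n\to\infty$ |
| STAR, PLN | sharp threshold $n\beta_{\min}^2=\exp\{(\tfrac9{32}+o(1))(\log\log n)^2/\sigma^2\}$ |
| Probit | impossible, even for fixed coefficients |

The middle row is the main contribution. The other two follow from the same arguments and are closer to existing work.

Sec. 2 states the threshold and reviews the literature. Sec. 3 develops the selection criterion, and Sec. 4 supplies its ingredients for each link. Sec. 5 gives the lower bound and Sec. 6 concludes. Proofs are in the supplementary material.

## 2 Model Selection from Precomputed Summaries

A model is a set $J\subset\{1,\dots,p\}$, and $J^*$ is the support of $\boldsymbol\beta$. We write $\tilde{\mathbf x}=(1,\mathbf x^\top)^\top$, denote the $\mathcal N(0,v)$ density by $\phi_v$, and set

$$
L=\log n,\qquad \ell=\log\log n,\qquad \Pi_n=\exp\Big\{\frac{9\ell^2}{32\sigma^2}\Big\}.
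$$

A *precomputed summary* is a vector

$$
\mathbf U=\sum_{i=1}^n\mathbf T_i(\mathbf x_i,y_i)+\sqrt M\,\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(0,\mathbf I_M), \tag{2}
$$

where the $\mathbf T_i$ are measurable maps into $[-1,1]^M$, chosen before the data are seen. Both $M$ and the maps may depend on $n$ and $p$. Any amount of computation on $\mathbf U$ is allowed.

Some imprecision is needed in (2), since one exact real number can encode a whole sample. For $M\ll n$, the added error is of smaller order than $\sqrt n$. Up to this error and rescaling, the definition covers polynomial moments of the covariates, also when they are tabulated separately for each value of $y$. The AVB statistics for discrete outcomes can be read off such a table.

### 2.1 The Selection Threshold

Fix $\kappa\ge2$ and $\sigma\in[1/\kappa,\kappa]$. Let $\mathcal C_n(\lambda)$ be the class of models (1) with i.i.d. covariates such that

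- $|x_j|\le\kappa$ and $|\eta|\le\kappa$ almost surely;
- the eigenvalues of $\mathbb E\,\tilde{\mathbf x}\tilde{\mathbf x}^\top$ lie in $[1/\kappa,\kappa]$;
- $|J^*|\le\log n$ and $n\beta_{\min}^2\ge\lambda$.

**Theorem 1 (The exact price of freezing count data).** *Consider the STAR or PLN link, with $n^\gamma\le p\le n^{1/3}$ for a fixed $\gamma>0$. Fix $\epsilon\in(0,1)$.*

*(a) A precomputed summary with $M=O(p^2)$ recovers $J^*$ with probability tending to one, uniformly over $\mathcal C_n(\Pi_n^{1+\epsilon})$. The procedure does not use $\sigma$.*

*(b) For every selector based on a precomputed summary, the worst-case error probability over $\mathcal C_n(\Pi_n^{1-\epsilon})$ is at least $1/2-o(1)$, even if $\sigma$ is known.*

*Proof.* See Sec. S4. ∎

The factor $\Pi_n$ grows faster than every power of $\log n$ and more slowly than every power of $n$. The restriction $p\le n^{1/3}$ only serves to make the error in (2) negligible. Theorems 2 and 3 below both allow $p\gg n$.

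### 2.2 Related Literature

The approximate Laplace approximation of Rossell, Abril and Bhattacharya (2021), on which AVB builds, consistently selects the support of a linear projection. This support can differ from $J^*$. Least squares recovers the direction of $\boldsymbol\beta$ under Gaussian designs and linearity conditions (Brillinger, 1982; Li and Duan, 1989), and approximately under some other random designs (Erdogdu, Bayati and Dicker, 2016). Sliced inverse regression (Li, 1991) also needs a linearity condition. Our statistics use only the first two covariate moments within each outcome value. We replace the condition on the design by knowledge of the link. Huggins, Adams and Broderick (2017) instead approximate the log-likelihood by a polynomial, so that higher accuracy requires covariate moments of higher order.

For tobit data, moment equations linear in the parameters go back to Amemiya (1973). We use them in the form of weighted score matching (Hyvärinen, 2007; Yu, Drton and Shojaie, 2019). Replacing functions of an unobserved variable by unbiased observable ones is the idea of corrected scores (Stefanski, 1989). The new step is to make this replacement for counts, with negligible bias and the smallest possible loss of data.

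Daniely and Feldman (2019) and Dagan and Feldman (2020) prove that non-interactive queries cannot efficiently learn certain linear classifiers. We borrow from the latter, and from Diakonikolas, Kane and Stewart (2017), the device of matching moments along a hidden direction. Our probit result is in the same spirit. Counts raise a different problem, since moments must be matched for infinitely many outcome values, and Theorem 1(a) shows that this is only partly possible. We know of no earlier determination of the resulting loss.

## 3 Obtaining a Globally Valid Criterion

### 3.1 Model and Prior Setup

Let $h\ge0$ be a smooth, rapidly decaying weight on the latent scale, concentrated near a point $t$. Put

$$
\mathbf v_i(z)=(1,\mathbf x_i^\top,t-z)^\top,\qquad \boldsymbol\theta=\sigma^{-2}(\alpha-t,\boldsymbol\beta^\top,1)^\top .
$$

The logarithmic derivative of the density of $z_i$ is $\mathbf v_i(z)^\top\boldsymbol\theta$. Integration by parts therefore gives

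$$
\mathbb E[\mathbf G^\circ]\,\boldsymbol\theta=\mathbb E[\mathbf b^\circ],\qquad
\mathbf G^\circ=\sum_i (h\,\mathbf v_i\mathbf v_i^\top)(z_i),\qquad
\mathbf b^\circ=-\sum_i(h\,\mathbf v_i)'(z_i). \tag{3}
$$

This identity holds for every design and all parameter values. The latent variables enter only through five functions,

$$
f\in\big\{h,\ (z-t)h,\ (z-t)^2h,\ h',\ ((z-t)h)'\big\}. \tag{4}
$$

In Sec. 4 we choose $h$ and $t$, and construct for each $f$ a function $T_f(y)$ with almost exactly the mean of $f(z)$. Substituting $T_f(y_i)$ for $f(z_i)$ in (3) gives the *frozen statistics* $\mathbf G$ and $\mathbf b$.

A subscript $J$ selects the coordinates in $J$ together with the first and the last. Define $\hat{\boldsymbol\theta}_J=\mathbf G_J^{-1}\mathbf b_J$, padded with zeros, and $V_J=\mathbf b_J^\top\mathbf G_J^{-1}\mathbf b_J$. For models of size at most $q$, set

$$
\tilde P(J)\ \propto\ \binom p{|J|}^{-1}(1+n)^{-|J|/2}\exp\Big\{\frac{V_J}{2\omega_n}\Big\},\qquad \omega_n=\zeta_n\frac{\log(np)}{\log n}. \tag{5}
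$$

Models for which $\mathbf G_J$ is not positive definite receive weight zero. For tobit, $\zeta_n$ is any sequence tending to infinity. For counts, $\zeta_n=\exp(\ell^{3/2})$.

Formula (5) has the form of a Gaussian regression posterior with dispersion $\omega_n$, a unit information $g$-prior and a beta-binomial model prior. Each model costs $O((|J|+2)^3)$ operations, whatever the sample size.

### 3.2 Model Selection Consistency

We now treat the design as fixed and assume that, for a constant $\kappa$ and some $q\ge1$,

1. $|x_{ij}|\le\kappa$, $|\eta_i|\le\kappa$ and $1/\kappa\le\sigma\le\kappa$;
2. for $|J|\le2q$, the eigenvalues of $n^{-1}(\boldsymbol\iota,\mathbf X_J)^\top(\boldsymbol\iota,\mathbf X_J)$ lie in $[1/\kappa,\kappa]$, where $\boldsymbol\iota$ is a column of ones;
3. $|J^*|\le q$ and $q^2\log(np)\le n^{1-1/\kappa}$.

Let $\pi_n=\exp\{-t^2/(2\sigma^2)\}$. The choices in Sec. 4 give $\pi_n=1$ for tobit and $\pi_n=\Pi_n^{-1+o(1)}$ for counts.

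**Theorem 2 (Global selection consistency without latent updates).** *Consider the tobit, STAR or PLN link under conditions 1–3, and suppose that*

$$
n\pi_n\beta_{\min}^2\ \ge\ \zeta_n\omega_n\log(np).
$$

*Then $\tilde P(J^*)\to1$ in probability. With probability tending to one, the estimates obtained from $\hat{\boldsymbol\theta}_{J^*}$ satisfy*

$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty+|\hat\sigma^2-\sigma^2|\le\zeta_n\sqrt{\frac{\log(np)}{n\pi_n}} .
$$

*Both statements are uniform over designs and parameters.*

*Proof.* See Sec. S2. ∎

## 4 Illustrations for Censored and Count Data

Fix a smooth, nonzero function $g_0\ge0$ supported in $[0,1]$.

### 4.1 Illustration 1: Tobit Regression

Take $t=0$ and $h=g_0$. The functions (4) vanish on $z\le0$, so $T_f(y)=f(y)$ equals $f(z)$ exactly.

### 4.2 Illustration 2: STAR and Poisson Log-Normal Regression

Counts never reveal $z$, but large counts nearly do. For a cutoff $Y$, define $T_{f,Y}(y)=0$ if $y<Y$, and otherwise

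$$
T_{f,Y}(y)=\sum_{j=Y}^{y}\frac{f'(\log j)}{j}\qquad\text{(STAR)}, \tag{6}
$$

$$
T_{f,Y}(y)=\frac1{2\pi}\int_{\mathbb R}\hat f(\omega)\,\frac{\Gamma(y+1)}{\Gamma(y+1-i\omega)}\,d\omega\qquad\text{(PLN)}, \tag{7}
$$

where $\hat f(\omega)=\int f(z)e^{-i\omega z}dz$. We take

$$
Y=\lceil L^{3/4}\ell^2\rceil,\qquad t=\log Y+3,\qquad h=g_0(\cdot-t)*\phi_{8/Y}. \tag{8}
$$

The bias of $T_{f,Y}$ is $O(e^{-cY})$. This is not small enough at the $n^{-1/2}$ scale, but the remaining bias can be cancelled with the help of the counts above $L^2$.

**Proposition 1 (Nearly unbiased frozen outcomes).** *Consider the STAR or PLN link with the choices (8), and let $n$ be large. For each $f$ in (4) there is a function $T_f$, depending only on $f$, $n$, $\kappa$ and the link, such that $T_f(y)=0$ for $y<Y$, $|T_f|\le L$, and*

$$
|\mathbb E\,T_f(y)-\mathbb E f(z)|\le n^{-3}\qquad\text{for all }|\eta|\le\kappa,\ \ \sigma\in[1/\kappa,\kappa].
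$$

*Proof.* An explicit construction is given in Sec. S1. ∎

The exponent $3/4$ arises as follows. At accuracy $1/n$, the latent Gaussian noise erases frequencies above order $\sqrt L$. Extrapolating a function of this bandwidth a unit distance beyond a half-line, to the same accuracy, amplifies errors by $\exp(CL^{3/4})$. The correction is affordable once $e^{-cY}$ offsets this factor.

The correction can be omitted by taking $Y=\lceil CL\rceil$ with $C$ large. Lemma 1 below then gives Proposition 1 for (6) and (7) as they stand. Theorem 2 still holds, with $1/2$ in place of $9/32$ in the exponent of $\pi_n$.

## 5 Limits of Precomputation

The scheme above discards all small counts. The next result shows that other summaries cannot put them to use. A very small change in the design can mask the effect of a covariate on all counts below $L^{3/4-o(1)}$.

**Theorem 3 (Effects that no summary detects).** *Fix $\gamma,\sigma>0$ and $\epsilon\in(0,1)$, and let $p\ge n^\gamma$. For any sequence of precomputed summaries there are laws $P_0,P_1$ of the form (1) under which the distributions of $\mathbf U$ have total variation distance tending to zero. Both laws have $\alpha=0$ and i.i.d. covariate vectors in $\{-1,1\}^p$. Their coefficients agree, except that $\beta_1=0$ under $P_0$ and $\beta_1=\Delta>0$ under $P_1$.*

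*(a) For STAR and PLN, $n\Delta^2=\Pi_n^{1-\epsilon}$. There are $o(L)$ other active covariates, each with coefficient $L^{-3}$. Both designs have density $1+o(1)$ with respect to the uniform distribution.*

*(b) For probit, $\Delta$ and the number and values of the other nonzero coefficients do not depend on $n$. Both design densities lie in $[1/2,3/2]$.*

*Proof.* See Sec. S3. ∎

## 6 Discussion & Concluding Remarks

For three of the four models, the computational idea behind AVB can be made globally valid by changing what is frozen. For counts, this costs a factor $\Pi_n^{1+o(1)}$ in sample size. In the worst case, precomputing more elaborate statistics than weighted cross-products does not reduce the leading exponent. The formula for $\Pi_n$ also shows that overdispersion helps, because it produces the large counts on which a frozen scheme depends.

The results have limitations. They are asymptotic, we have not optimized the constants in (8), and we make no claim about finite-sample performance. The construction relies on a correctly specified link and on Gaussian latent errors, including in the upper tail. The weights (5) identify the true model but are not calibrated to the exact posterior when effects are borderline. Finally, the lower bound does not apply to methods that revisit the data after a preliminary fit. The estimates in Theorem 2 provide a closed-form starting point for such methods.

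## References

Amemiya, T. (1973). Regression analysis when the dependent variable is truncated normal. *Econometrica* 41.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*. arXiv:1911.04014.

Daniely, A. and Feldman, V. (2019). Locally private learning without interaction requires separation. *NeurIPS*. arXiv:1809.09165.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Erdogdu, M. A., Bayati, M. and Dicker, L. H. (2016). Scalable approximations for generalized linear problems. arXiv:1611.06686.

Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

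Hyvärinen, A. (2007). Some extensions of score matching. *Computational Statistics & Data Analysis* 51.

Kowal, D. R. and Canale, A. (2020). Simultaneous transformation and rounding (STAR) models for integer-valued data. *Electronic Journal of Statistics* 14.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *JASA* 86.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics* 17.

Rossell, D., Abril, O. and Bhattacharya, A. (2021). Approximate Laplace approximations for scalable model selection. *JRSS B* 83. arXiv:2012.07429.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods* 18.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

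Wiener, N. (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press.

Yu, S., Drton, M. and Shojaie, A. (2019). Generalized score matching for non-negative data. *JMLR* 20.

Zens, G. and Steel, M. F. J. (2025). Scalable variable selection and model averaging for latent regression models using approximate variational Bayes. arXiv:2509.11751.

Zens, G., Steel, M. F. J. and Szabó, B. (2026). Revised version of the preceding article, December 2026.

---

# SUPPLEMENTARY MATERIAL

Throughout, $n$ is large. Constants $c,C>0$ may change from line to line and depend only on $\kappa$ and $g_0$, or on $\sigma$ and $\gamma$ in Sec. S3.

## S1 Proposition 1: Nearly Unbiased Frozen Outcomes

Write $\bar T(z)=\mathbb E[T(y)\mid z]$, so that $\mathbb E\,T(y)=(\bar T*\phi_{\sigma^2})(\eta)$. We first prove two lemmas.

**Lemma 1 (From latent functions to count functions).** *Let $Y$ be any large integer and $v=8/Y$. Let $f=g*\phi_v$, with $g$ integrable and supported in $[\log Y+3,\infty)$. Then $T=T_{f,Y}$ satisfies $|T|\le C\sqrt Y\|g\|_1$ and*

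$$
\big|((\bar T-f)*\phi_v)(z)\big|\le\|g\|_1\,e^{-cY(1+x)},\qquad x=(\log Y-z)_+ . \tag{S1}
$$

*Proof.* By linearity it suffices to treat $f=\phi_v(\cdot-z_0)$, uniformly in $z_0\ge\log Y+3$.

*STAR.* Comparing the sum (6) with an integral gives

$$
|T|\le\|f'\|_1+(\|f'\|_1+\|f''\|_1)/Y\le C\sqrt Y.
$$

Let $I(s)=s^{-1}f'(\log s)\,\Phi((z-\log s)/\sqrt v)$. Since $y\ge j$ exactly when the latent variable is at least $\log j$,

$$
(\bar T*\phi_v)(z)=\sum_{j\ge Y}I(j),\qquad (f*\phi_v)(z)=\int_0^\infty I(s)\,ds .
$$

The function $I$ is analytic on $\operatorname{Re}s>0$. From $|\Phi(a+ib)|\le e^{b^2/2}\Phi(a)$ we get

$$
|I(s)|\le \frac{CY^{3/2}}{|s|}\exp\Big\{-\frac{(\log|s|-z_0)^2}{4v}+\frac{(\arg s)^2}{v}\Big\}\,\Phi\Big(\frac{z-\log|s|}{\sqrt v}\Big).
$$

In particular $I$ decays faster than any power of $|s|$. The Abel–Plana formula at the half-integer $s_0=Y-\frac12$ gives

$$
\Big|\sum_{j\ge Y}I(j)-\int_{s_0}^\infty I(s)\,ds\Big|\le\int_{\mathbb R}|I(s_0+iw)|\,e^{-2\pi|w|}\,dw .
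$$

On this line, $(\arg s)^2/v\le|w|$. If $|w|\le Y$, then also $z_0-\log|s|\ge2$. The right side is therefore at most $Y^Ce^{-Y/8}\exp\{-Y(x-1)_+^2/16\}$. The remaining integral over $(0,s_0)$ is at most

$$
CY^{3/2}\int_0^\infty\exp\Big\{-\frac{(3+u)^2}{4v}-\frac{(x-u)_+^2}{2v}\Big\}du .
$$

Both bounds have the form (S1).

*PLN.* For $a\ge Y/2+1$, the product formula for the gamma function gives

$$
\Big|\frac{\Gamma(a)}{\Gamma(a+i\omega)}\Big|=\prod_{j\ge0}\Big(1+\frac{\omega^2}{(a+j)^2}\Big)^{1/2}\le e^{\omega^2/Y}. \tag{S2}
$$

For $y\ge Y$, formula (7) reads

$$
T(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}e^{vs^2/2-z_0s}\,\frac{\Gamma(y+1)}{\Gamma(y+1-s)}\,ds .
$$

Move the contour to $\operatorname{Re}s=\rho\in[0,Y/8]$. By (S2) and $\Gamma(y+1)/\Gamma(y+1-\rho)\le(y+1)^\rho$,

$$
|T(y)|\le C\sqrt Y\exp\{v\rho^2/2-\rho(z_0-\log(y+1))\}.
$$

Taking $\rho=0$ gives $|T|\le C\sqrt Y$. Taking $\rho=Y/8$ gives $|T(y)|\le C\sqrt Ye^{-Y/16}$ for $y\le4Y$.

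Let $\lambda=e^z$. If $\lambda<2Y$, then

$$
|\bar T(z)|\le C\sqrt Y\big\{e^{-Y/16}\Pr(y\ge Y\mid z)+\Pr(y>4Y\mid z)\big\}\le e^{-cY(1+x)},
$$

by the Poisson bound $\Pr(y\ge m\mid z)\le e^{-\lambda}(e\lambda/m)^m$ for $\lambda\le m$. In this range $f(z)$ obeys the same bound.

If $\lambda\ge2Y$, we use the series for the incomplete gamma function,

$$
\sum_{y\ge Y}\frac{e^{-\lambda}\lambda^y}{\Gamma(y+1-i\omega)}
=\lambda^{i\omega}\Big\{1-\frac1{\Gamma(Y-i\omega)}\int_\lambda^\infty u^{Y-i\omega-1}e^{-u}du\Big\}.
$$

By (S2) and the gamma tail bound, the subtracted term has modulus at most $e^{\omega^2/Y-cY}$. Fourier inversion gives $|\bar T(z)-f(z)|\le C\sqrt Ye^{-cY}$.

Thus $|\bar T-f|\le e^{-cY(1+x)}$ everywhere, for some $c\le1/8$. Convolution with $\phi_v$ increases this bound by a factor of at most $2e^{4c^2Y}$, which proves (S1) with a smaller $c$. ∎

The next lemma uses the classical Laguerre expansion of a one-sided prediction filter (Wiener, 1949).

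**Lemma 2 (One-sided extrapolation).** *Let $D\ge0$, $0\le v\le L^{-3/4}$ and $E_D=\exp\{CL^{3/4}(1+D)\}$, with $C$ large. There is a real function $g_D$, supported in $[D,\infty)$ and measurable in $D$, such that*

$$
\|g_D\|_1\le E_D,\qquad \|g_D*\phi_{v+u}-\phi_u\|_\infty\le E_D\,n^{-4}\quad\text{for all }u\ge1/(2\kappa^2).
$$

*Proof.* Put $\Omega=5\kappa\sqrt L$ and $a=4\Omega$. Substitute $s=aw/(1-w)$, that is $w=s/(a+s)$, and expand

$$
(1-w)^{-1}\exp(Ds-vs^2/2)=\sum_{j\ge0}c_jw^j,\qquad|w|<1 .
$$

On the circle $|w|=\rho:=1-L^{-1/4}$ we have $|s|\le CL^{3/4}$. Cauchy's estimate gives $|c_j|\le\rho^{-j}E$ with $E=\exp\{C'L^{3/4}(1+D)\}$.

Let $\mathsf L_j$ be the Laguerre polynomials, and define

$$
g_D(D+x)=\sum_{j\le6L}c_j\,a\,e^{-ax}\,\mathsf L_j(ax),\qquad x\ge0 .
$$

Since $|\mathsf L_j(x)|\le e^{x/2}$ for $x\ge0$, and $\rho^{-6L}\le\exp(12L^{3/4})$, we have $\|g_D\|_1\le2\sum_{j\le6L}|c_j|\le E_D$. The Laplace transform is

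$$
\int e^{-sz}g_D(z)\,dz=e^{-Ds}(1-w)\sum_{j\le6L}c_jw^j .
$$

With the full series, the right side would equal $e^{-vs^2/2}$, the reciprocal of the transform of $\phi_v$. If $s=i\omega$ with $|\omega|\le\Omega$, then $|w|\le1/4$, and the omitted terms contribute at most $CE\,2^{-6L}\le En^{-4}$. The remaining frequencies satisfy $\int_{|\omega|>\Omega}e^{-u\omega^2/2}d\omega\le n^{-5}$. Fourier inversion completes the proof. ∎

**Proof of Proposition 1.** Let $v=8/Y$. We have

$$
(z-t)(g*\phi_v)=\big((z-t)g-vg'\big)*\phi_v .
$$

Hence each $f$ in (4) equals $g*\phi_v$ for some $g$ supported in $[t,t+1]$ with $\|g\|_1\le C$. Put $T_1=T_{f,Y}$ and $r=(\bar T_1-f)*\phi_v$. With $u=\sigma^2-v$, the bias of $T_1$ is

$$
\int r(x)\,\phi_u(\eta-x)\,dx=\int_{-L}^{L}r(x)\,\phi_u(\eta-x)\,dx+O(e^{-cL^2}).
$$

Let $Y_2=\lceil L^2\rceil$, $v_2=8/Y_2$ and $D(x)=(\log Y_2+3-x)_+$. Apply Lemma 2 with $v+v_2$ in place of $v$, and define

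$$
g^{\rm c}=\int_{-L}^Lr(x)\,g_{D(x)}(\cdot-x)\,dx .
$$

This function is supported in $[\log Y_2+3,\infty)$ and does not depend on $\eta$ or $\sigma$. We have $D(x)\le3\ell+(\log Y-x)_+$ and $Y\ge L^{3/4}\ell^2$. Therefore (S1) gives

$$
\|g^{\rm c}\|_1\le\int_{-L}^L|r(x)|\,E_{D(x)}\,dx\le e^{-cY}.
$$

By Lemma 2, $(g^{\rm c}*\phi_{v_2+\sigma^2})(\eta)$ equals the bias of $T_1$ up to $O(n^{-4})$. By Lemma 1 at level $Y_2$, the function $T_2=T_{g^{\rm c}*\phi_{v_2},\,Y_2}$ has this mean up to $O(e^{-cL^2})$.

Set $T_f=T_1-T_2$. It has bias at most $n^{-3}$, vanishes for $y<Y$, and satisfies $|T_f|\le C\sqrt Y+CLe^{-cY}\le L$. ∎

## S2 Theorem 2: Global Selection Consistency

In this section, $a\lesssim b$ means $a\le Cb$ for tobit and $a\le L^Cb$ for counts. In both cases the suppressed factor is $o(\zeta_n)$. Put

$$
N_e=n\pi_n,\qquad \rho=\sqrt{\log(np)/N_e},\qquad \bar{\mathbf G}=\mathbb E\mathbf G,\qquad \mathbf s=\mathbf b-\mathbf G\boldsymbol\theta .
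$$

Condition 3 gives $q\rho\le n^{-c}$. A star stands for $J^*$.

**Step 1: moments and concentration.** On $[t-2,t+2]$, the density of $z_i$ is both $\lesssim\pi_n$ and $\gtrsim\pi_n$. The weight $h$ is bounded, and is bounded below on a subinterval of fixed length. Outside $[t-2,t+2]$, the function $(1+|z-t|)^2h$ is zero for tobit and at most $e^{-cY}$ for counts. Hence both eigenvalues of

$$
\mathbb E\big[h(z_i)(1,t-z_i)^\top(1,t-z_i)\big]
$$

are $\lesssim\pi_n$ and $\gtrsim\pi_n$.

By condition 2 and Proposition 1, the eigenvalues of $\bar{\mathbf G}_J$ are then $\lesssim N_e$ and $\gtrsim N_e$ for all $|J|\le2q$. By (3), $\|\mathbb E\mathbf s\|_\infty\lesssim n^{-2}$. We also have $|T_f|\lesssim1$ and $\mathbb E\,T_f(y_i)^2\lesssim\pi_n$. For counts, the last bound follows from

$$
\Pr(y_i\ge Y)\le\Pr\{z_i\ge\log(Y/2)\}+e^{-cY}\lesssim\pi_n .
$$

With probability tending to one,

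$$
\|\mathbf G-\bar{\mathbf G}\|_{\max}\lesssim N_e\rho,\qquad
\|\mathbf G_*-\bar{\mathbf G}_*\|_{\rm op}\lesssim\sqrt q\,N_e\rho,\qquad
|\mathbf w^\top\mathbf s|\lesssim N_e\rho . \tag{S3}
$$

The last bound holds simultaneously for any prespecified $O(p)$ vectors $\mathbf w$ with $\|\mathbf w\|_2\lesssim1$ and at most $q+3$ nonzero entries.

To see (S3), note that the three sums have independent summands of size $\lesssim1$, $\lesssim q$ and $\lesssim\sqrt q$. By condition 2, their variance parameters are $\lesssim N_e$, $\lesssim qN_e$ and $\lesssim N_e$. For summands of size $B$ and variance parameter $V$, the scalar and matrix Bernstein inequalities (Tropp, 2012) bound the deviation by $C\{\sqrt{V\log(np)}+B\log(np)\}$ with probability at least $1-(np)^{-3}$. Since $q\log(np)\le N_e$, this gives (S3).

The rest of the proof is deterministic given (S3). Because $q\rho\le n^{-c}$, the eigenvalue bounds for $\bar{\mathbf G}_J$ carry over to $\mathbf G_J$.

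**Step 2: the fit of the true model.** The estimation error $\mathbf e=\mathbf G_*^{-1}\mathbf s_*$ satisfies $\|\mathbf e\|_2\lesssim\sqrt q\rho$. Write

$$
\mathbf e=\bar{\mathbf G}_*^{-1}\mathbf s_*+\mathbf e',\qquad \mathbf e'=-\bar{\mathbf G}_*^{-1}(\mathbf G_*-\bar{\mathbf G}_*)\mathbf e .
$$

Then $\|\mathbf e'\|_2\lesssim q\rho^2\le\rho$. Applying (S3) to the rows of $N_e\bar{\mathbf G}_*^{-1}$ gives $\|\mathbf e\|_\infty\lesssim\rho$. Conditions 1 and 2 imply $\|\boldsymbol\beta\|_2\le C$, so the bound on $\hat{\boldsymbol\beta}$ and $\hat\sigma^2$ follows.

The residual $\mathbf r=\mathbf b-\mathbf G\hat{\boldsymbol\theta}_*$ vanishes on the coordinates of the true model. For $j\notin J^*$,

$$
r_j=\big(s_j-\bar{\mathbf G}_{j*}\bar{\mathbf G}_*^{-1}\mathbf s_*\big)-\bar{\mathbf G}_{j*}\mathbf e'-(\mathbf G-\bar{\mathbf G})_{j*}\mathbf e .
$$

Each term is $\lesssim N_e\rho$ in absolute value.

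**Step 3: comparison with other models.** Let $J$ omit $m$ active covariates and include $j$ inactive ones, and put $J'=J\cup J^*$. In the norm defined by $\mathbf G_{J'}$,

$$
V_{J'}-V_*=\|\hat{\boldsymbol\theta}_{J'}-\hat{\boldsymbol\theta}_*\|^2=\mathbf r_{J'}^\top\mathbf G_{J'}^{-1}\mathbf r_{J'}\lesssim j\log(np),
$$

$$
V_{J'}-V_J=\|\hat{\boldsymbol\theta}_{J'}-\hat{\boldsymbol\theta}_J\|^2\ge\tfrac12\|\hat{\boldsymbol\theta}_J-\hat{\boldsymbol\theta}_*\|^2-(V_{J'}-V_*).
$$

By Step 2 and the signal condition, each omitted coordinate of $\hat{\boldsymbol\theta}_*$ exceeds $\beta_{\min}/(2\sigma^2)$ in absolute value. Hence $\|\hat{\boldsymbol\theta}_J-\hat{\boldsymbol\theta}_*\|^2\gtrsim mN_e\beta_{\min}^2$. Uniformly in $J$,

$$
\frac{V_J-V_*}{2\omega_n}\le j\cdot o(L)-2m\log(np).
$$

Let $k^*=|J^*|$ and $k=k^*-m+j\le q$. The total prior odds against $J^*$ of the models with given $(m,j)$ are

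$$
\binom{k^*}m\binom{p-k^*}j\frac{\binom p{k^*}}{\binom pk}=\binom kj\binom{p-k}m\le q^jp^m .
$$

Since $q\le n^{1/2-1/(2\kappa)}$, we conclude that

$$
\sum_{J\ne J^*}\frac{\tilde P(J)}{\tilde P(J^*)}\le\sum_{(m,j)\ne(0,0)}\big(qn^{-1/2+o(1)}\big)^j\Big(\frac{p\sqrt{1+n}}{(np)^2}\Big)^m\to0 .\qquad∎
$$

## S3 Theorem 3: Effects That No Summary Detects

Fix $K=\lceil5/\gamma\rceil$. For a set $S\subset\{2,\dots,p\}$ of size $s\le L$, let $\eta_S=\tau\sum_{j\in S}x_j$. When $\mathbf x$ is uniform, $\eta_S$ has a scaled binomial law on a grid $\mathcal G$ of $s+1$ points. We write $\mathbb E_{\mathcal G}$ for expectation under this law.

Let $p_y(\eta)$ be the probability of outcome $y$ at linear predictor $\eta$, and put $p_y=p_y(0)$. The symbols $\mathbb E_0$ and $\Pr_0$ refer to $(z,y)$ at $\eta=0$. We write $\mathbb E_0[\,\cdot\,;y]$ for expectation restricted to outcome $y$.

### S3.1 Hiding a Block of Covariates

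**Lemma 3.** *Let $\nu$ be the product of the uniform law of $\mathbf x$ and the law $(p_y)$. For each $S$, let $P_S$ and $P_S'$ be probability laws with*

$$
d(P_S'-P_S)/d\nu=\Psi(x_1,\eta_S,y),\qquad|\Psi|\le C .
$$

*Suppose that $\mathbb E_{\mathcal G}[\eta^j\Psi(x_1,\eta,y)]=0$ for all $j<K$, $x_1$ and $y$. Then, for any precomputed summary, there is an $S$ for which the laws of $\mathbf U$ under $P_S$ and $P_S'$ are within $o(1)$ in total variation.*

*Proof.* Replace the law of one observation at a time. Adding the other summands cannot increase total variation. The $i$th replacement therefore costs at most $\mathbb E_{\boldsymbol\xi}|\mathbb E_\nu[Z_i\Psi]|$, where

$$
Z_i=\exp\big\{\boldsymbol\xi^\top\mathbf T_i/\sqrt M-\|\mathbf T_i\|^2/(2M)\big\},\qquad\mathbb E_{\boldsymbol\xi}Z_i^2\le e .
$$

Expand $Z_i$ and $\Psi$ in the orthonormal monomials $\prod_{j\in B}x_j$, with coefficients depending on $y$. The conditional mean, given $\eta_S$, of a product of $j$ distinct coordinates in $S$ is a polynomial of degree $j$ in $\eta_S$. Hence $\Psi$ involves only sets $B$ such that $B\setminus\{1\}$ is contained in $S$ and has at least $K$ elements.

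For uniformly random $S$, a fixed $B$ has this property with probability at most $(s/(p-1))^K$. The function $Z_i$ does not depend on $S$. Cauchy–Schwarz and Parseval's identity give

$$
\mathbb E_S\mathbb E_{\boldsymbol\xi}\big(\mathbb E_\nu[Z_i\Psi]\big)^2\le C\big(s/(p-1)\big)^K\le n^{-4}.
$$

Summing over $i$, the total variation distance averaged over $S$ is at most $1/n$. ∎

**Proof of Theorem 3(b).** Since $\Phi$ is analytic and not rational, the $2K$ functions $\eta^jp_y(\eta)$, with $j<K$ and $y\in\{0,1\}$, are linearly independent on $[-1,1]$. They remain so on $\mathcal G$ if $\tau=1/s$ and $s$ is a large constant. For $x_1=\pm1$, consider the linear equations

$$
\mathbb E_{\mathcal G}\big[\eta^j\,w(x_1,\eta)\,p_y(\eta+\Delta x_1)\big]=\mathbb E_{\mathcal G}\big[\eta^jp_y(\eta)\big],\qquad j<K,\ \ y\in\{0,1\}.
$$

At $\Delta=0$ they have full row rank and the solution $w\equiv1$. For a small fixed $\Delta>0$ they therefore have a solution with values in $[1/2,3/2]$. The equations with $j=0$ show that $w$ has mean one.

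Let $P_0$ have a uniform design and predictor $\eta_S$. Let $P_1$ have design density $w(x_1,\eta_S)$ and predictor $\eta_S+\Delta x_1$. Lemma 3 applies to this pair. ∎

### S3.2 A Polynomial That Acts Only on Small Counts

For the count models, set

$$
s=\lfloor L/\ell^2\rfloor,\quad \tau=L^{-3},\quad k=\lfloor L/\ell^3\rfloor,\quad R=\sqrt L,\quad A=k/\sqrt R,\quad N=\lfloor A/\ell^2\rfloor .
$$

Then $\mathcal G\subset[-L^{-2},L^{-2}]$, $N=L^{3/4-o(1)}$ and $L^{O(N)}=e^{o(A)}$. Let

$$
\varpi=\exp\{-(\log N)^2/(2\sigma^2)\}=\Pi_n^{-1+o(1)} .
$$

As in Sec. S2, $\Pr_0(y\ge N)\le L^C\varpi$.

Let $\mathcal Y$ be the set of outcomes with $\mathbb E_0[e^{|z|/(\sigma^2L)}\mid y]\le e^2$. Markov's inequality for the $L$th power, followed by Jensen's inequality, gives $\Pr_0(\mathcal Y^c)\le Cn^{-2}$. By Hölder's inequality, $\mathcal Y^c$ has probability at most $Cn^{-3/2}$ at any predictor $|\eta|\le1$. From

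$$
p_y(\eta)=\mathbb E_0\big[e^{(\eta z-\eta^2/2)/\sigma^2};y\big] \tag{S4}
$$

we obtain $|p_y(\eta)|\le Cp_y$ for $y\in\mathcal Y$ and complex $|\eta|\le1/L$. For $y\in\mathcal Y$ and $|\eta|\le2L^{-2}$, Cauchy's estimates then give

$$
p_y(\eta)=(1+o(1))p_y,\qquad|p_y'(\eta)|\le CLp_y,\qquad|p_y''(\eta)|\le CL^2p_y . \tag{S5}
$$

Define $a_{jy}=\mathbb E_{\mathcal G}[\eta^jp_y'(\eta)]$. These numbers are bounded by $C$. They describe the first-order effect of a new covariate on the moments within outcome $y$. Call a polynomial *moderate* if its degree is at most $2k$ and its coefficients are at most $L^{Ck}$ in absolute value.

**Lemma 4.** *For the STAR and PLN links there is a moderate polynomial $Q$ such that*

$$
\sum_{y\in\mathcal Y}\frac{\big(a_{jy}+\sigma^{2j}\,\mathbb E_0[Q^{(j)}(z);y]\big)^2}{p_y}\le L^C\varpi,\qquad j<K .
$$

*Proof.* By (S5), $\sum_{y\in\mathcal Y,\,y\ge N}a_{jy}^2/p_y\le L^C\varpi$. It therefore suffices to cancel $a_{jy}$ for $y<N$ while contributing little for $y\ge N$. Write $|P|$ for the sum of the absolute coefficients of a polynomial $P$. We use three facts.

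(i) A moderate polynomial $Q$ satisfies $\mathbb E_0[Q^2\mathbb 1(|z|\ge R)]\le e^{-cL}$. This follows from Cauchy–Schwarz, because $\mathbb E_0Q^4=e^{o(L)}$.

(ii) Take $O(N)$ points of $[-L,L]$ that are at least $1/(3N)$ apart. At each point, prescribe the value and a bounded number of successive derivatives, all of size at most $\upsilon$. The Hermite interpolant has degree $O(N)$ and $|P|\le\upsilon L^{O(N)}=\upsilon e^{o(A)}$. This follows from Newton's divided difference formula.

(iii) Let $W(z)=\mathsf T_k(1-2z/R)$, where $\mathsf T_k$ is the Chebyshev polynomial. For $x\ge0$ we have $W(-x)=\cosh\big(2k\operatorname{arsinh}\sqrt{x/R}\big)$, so

$$
W(-x)\le e^{2A\sqrt x}\quad(x\ge0),\qquad W(-x)\ge\tfrac12e^{A\sqrt x}\quad(0\le x\le R).
$$

On $[0,R]$, Markov's polynomial inequality gives $|W^{(m)}|\le L^{2m}$. On $z\le0$ we have $|W^{(m)}|\le L^{2m}W$, because the roots of $W$ are positive and their reciprocals sum to $2k^2/R\le L^2$.

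Write $\phi=\phi_{\sigma^2}$. For any polynomial $Q$,

$$
F_j:=\sigma^{2j}Q^{(j)}\phi=(z+\sigma^2\partial_z)^j(Q\phi). \tag{S6}
$$

*STAR.* Let $z_e=\log(3N)$ and $H(z)=P(z)W(z-z_e)\phi(z)$, with a polynomial $P$ to be chosen. Define $Q$ by $Q\phi=H^{(K)}$. For $j<K$, integration by parts in (S6) leaves only boundary terms:

$$
\int_{-\infty}^uF_j=\sigma^{2j}H^{(K+j-1)}(u)+\sum_{m<K+j-1}c_{jm}(u)H^{(m)}(u),
$$

where the $c_{jm}$ are fixed polynomials.

This system is triangular. We can therefore prescribe $H,\dots,H^{(2K-2)}$ at the points $\log y$, with values at most $L^C$, so that

$$
\int_{-\infty}^{\log y}F_j=-\sum_{y'<y}a_{jy'}\qquad(1\le y\le N,\ \ j<K).
$$

For $N<y\le3N$ we prescribe the value zero for all these derivatives. At the first $N$ points, $z_e-\log y\ge1$, so $W(\log y-z_e)\ge e^A/2$. By (iii), the implied derivatives of $P$ are at most $e^{-A+o(A)}$. By (ii), we can take $|P|\le e^{-A+o(A)}$. The resulting $Q$ is moderate.

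The contribution $\sigma^{2j}\mathbb E_0[Q^{(j)};y]$ is now as follows.

- For $y<N$, it equals $-a_{jy}$.
- For $y=N$, it equals $\sum_{y'<N}a_{jy'}=-\mathbb E_{\mathcal G}[\eta^j\phi(\log N-\eta)]=O(\varpi)$. Since $p_N\ge c\varpi/N$, this adds $O(N\varpi)$ to the sum.
- For $N<y<3N$, it is zero.
- For $y\ge3N$, Cauchy–Schwarz bounds the total addition by $C\,\mathbb E_0[(Q^{(j)})^2\mathbb 1(z\ge z_e)]$. On $[z_e,z_e+R]$, (iii) gives $|Q^{(j)}|\le|P|e^{o(A)}$. With (i), the addition is at most $e^{-A}\le\varpi$.

*PLN.* Define $Q$ by $Q\phi=P(\partial_z)(W\phi)$, with $P$ of degree $O(N)$ to be chosen. Let

$$
\Lambda(u)=\int_{-\infty}^0W(z)\phi(z)e^{uz}dz,\qquad B=A^2/N\ge A\ell^2 .
$$

The function $\Lambda$ is positive and decreasing. By (iii),

$$
\Lambda(N)\ge e^{B/4-o(A)},\qquad\Lambda(8N)\le\max_{x\ge0}e^{2A\sqrt x-8Nx}=e^{B/8}. \tag{S7}
$$

The first bound comes from integrating over $-z\in[x_0,x_0+1]$, where $x_0=(A/2N)^2=O(\ell^4)$. Splitting the integral at $z=-R$ and using (i) also gives $|\Lambda^{(i)}(u)|\le L^C\Lambda(u)$ for $i\le K$ and $0\le u\le N$.

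Put $\Xi(u)=P(-u)\Lambda(u)$. For $0\le u\le9N$, integration by parts in (S6) yields

$$
\int_{-\infty}^0F_j(z)e^{uz}dz=(\partial_u-\sigma^2u)^j\,\Xi(u)+O\big(|P|e^{o(A)}\big). \tag{S8}
$$

The remainder collects the boundary terms at zero, which are bounded by (iii).

Choose $P$ so that, for $j<K$ and integers $0\le m<9N$,

$$
(\partial_u-\sigma^2u)^j\,\Xi(u)\big|_{u=m}=\mu_{jm}:=-\sum_{m\le y<N}a_{jy}\frac{y!}{(y-m)!}.
$$

These are triangular conditions on the derivatives of $P$ of order below $K$ at $-m$. The $\mu_{jm}$ are at most $e^{o(A)}$ and vanish for $m\ge N$. By (S7) and (ii), we can take $|P|\le e^{-B/4+o(A)}$. Again $Q$ is moderate.

For $z\le0$ and every $y\ge0$, Taylor's theorem gives

$$
\frac{e^{yz-e^z}}{y!}=\sum_{y\le m<9N}\frac{(-1)^{m-y}e^{mz}}{y!\,(m-y)!}+O\Big(\frac{e^{9Nz}}{y!}\Big).
$$

By (iii), $|F_j|\le|P|\{L^C(1+|z|)\}^{O(N)}W\phi\le|P|e^{o(A)}e^{|z|}W\phi$ on $z\le0$. Hence

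$$
\int_{-\infty}^0|F_j|e^{9Nz}dz\le|P|e^{o(A)}\Lambda(8N)\le e^{-B/9}.
$$

Binomial inversion gives

$$
\sum_{m\ge y}\frac{(-1)^{m-y}\mu_{jm}}{y!\,(m-y)!}=-a_{jy}\mathbb 1(y<N).
$$

Combining the last three displays with (S8),

$$
\sigma^{2j}\mathbb E_0[Q^{(j)}\mathbb 1(z\le0);y]=-a_{jy}\mathbb 1(y<N)+O(e^{-B/9}/y!).
$$

Restricting to $z\in[0,1]$ shows that $p_y\ge c/y!$. These errors therefore add $O(e^{-2B/9})$ to the sum. The part $z>0$ adds at most $C\,\mathbb E_0[(Q^{(j)})^2\mathbb 1(z>0)]\le e^{-A}$, by (i) and (iii), as in the STAR case. ∎

### S3.3 From the Polynomial to a Design

**Proof of Theorem 3(a).** Take $Q$ from Lemma 4 and define

$$
d_m=\sigma^{2m}\mathbb E_0Q^{(m)}(z),\qquad\mathcal Df=\sum_{m\le2k}d_m\frac{f^{(m)}(0)}{m!}.
$$

Then $|d_m|\le L^{Ck}$. The Hermite expansion of $Q$ is $\sum_md_m\mathrm{He}_m(z/\sigma)/(\sigma^mm!)$. Expanding the exponential in (S4) in Hermite polynomials shows that $\mathcal D[p_y(\cdot)]=\mathbb E_0[Q(z);y]$. Multiplying the argument of $\mathcal D$ by $\eta$ replaces $d_m$ by $d_{m+1}$, and hence $Q$ by $\sigma^2Q'$. Therefore

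$$
\mathcal D[\eta^jp_y(\eta)]=\sigma^{2j}\,\mathbb E_0[Q^{(j)}(z);y]. \tag{S9}
$$

We next realize $\mathcal D$ on the grid. Let $\mathcal If$ be the polynomial of degree at most $s$ that interpolates $f$ on $\mathcal G$. Define $\delta:\mathcal G\to\mathbb R$ by requiring $\mathbb E_{\mathcal G}[\delta f]=\mathcal D[\mathcal If]$ for all $f$. The Lagrange basis polynomials have coefficients at most $L^{3s}$, and each grid point has probability at least $2^{-s}$. Hence $|\delta|\le L^{Cs}=n^{o(1)}$.

Let $f=\eta^jp_y(\eta)$ with $y\in\mathcal Y$. Hermite's contour formula for the interpolation error, on the circle $|\eta|=1/L$, gives $|f-\mathcal If|\le C(3/L)^{s+1}p_y$ on the disc $|\eta|\le L^{-2}$. By Cauchy's estimates and $k=o(s)$,

$$
|\mathbb E_{\mathcal G}[\delta f]-\mathcal Df|\le L^{Ck}(3/L)^{s+1}p_y\le e^{-s}p_y . \tag{S10}
$$

On $\mathcal G$, put $\psi_y(\eta)=p_y'(\eta)+\delta(\eta)p_y(\eta)$. Let $\psi_y^{\rm lo}$ be its orthogonal projection onto the polynomials of degree below $K$. Since $K$ is fixed, the corresponding orthonormal Krawtchouk polynomials have coefficients at most $L^C$ in the variable $\eta$. Thus

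$$
\|\psi_y^{\rm lo}\|_\infty\le L^C\max_{j<K}|\mathbb E_{\mathcal G}[\eta^j\psi_y]| .
$$

In particular, $\psi_y$ and $\psi_y^{\rm lo}$ are bounded by $n^{o(1)}p_y$ for $y\in\mathcal Y$. By (S9), (S10) and Lemma 4,

$$
\sum_{y\in\mathcal Y}\|\psi_y^{\rm lo}\|_\infty^2/p_y\le L^C\varpi . \tag{S11}
$$

Let $n\Delta^2=\Pi_n^{1-\epsilon}$, so that $\Delta=n^{-1/2+o(1)}$. Define three densities with respect to the uniform law of $\mathbf x$ and counting measure on $y$:

$$
\begin{aligned}
P_0:&\quad p_y(\eta_S),\\
P_1:&\quad\{1+\Delta x_1\delta(\eta_S)\}\,p_y(\eta_S+\Delta x_1),\\
P':&\quad p_y(\eta_S)+\Delta x_1(\psi_y-\psi_y^{\rm lo})(\eta_S)\,\mathbb 1(y\in\mathcal Y).
\end{aligned}
$$

All three are nonnegative, and they integrate to one because $x_1$ has mean zero. The laws $P_0$ and $P_1$ are latent regressions with the stated coefficients and designs.

On $\mathcal Y$, (S5) shows that the densities of $P_1$ and $P'$ are at least $p_y/2$. They differ there by $\Delta x_1\psi_y^{\rm lo}+O(\Delta^2n^{o(1)}p_y)$. By (S11), their squared Hellinger distance is at most

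$$
L^C\Delta^2\varpi+\Delta^4n^{o(1)}+Cn^{-3/2}=n^{-1}\Pi_n^{-\epsilon+o(1)}=o(1/n).
$$

So even the full samples from $P_1$ and $P'$ are within $o(1)$ in total variation, for every $S$. The pair $(P_0,P')$ satisfies the assumptions of Lemma 3. The triangle inequality completes the proof. ∎

## S4 Theorem 1: The Exact Price of Freezing

For (a), take $q=\lfloor L\rfloor$. Hoeffding's inequality, applied to the entries of the sample second-moment matrix, shows that conditions 1–3 hold with $2\kappa$ in place of $\kappa$, with probability tending to one. We have $\pi_n=\Pi_n^{-1+o(1)}$ and $\zeta_n\omega_n\log(np)=\Pi_n^{o(1)}$. Hence the signal condition of Theorem 2 holds on $\mathcal C_n(\Pi_n^{1+\epsilon})$.

After division by $CL$, the distinct entries of $\mathbf G$ and $\mathbf b$ are sums of the form (2) with $M=O(p^2)$. With probability tending to one, the added noise changes each unscaled entry by at most $CL^2p\le n^{2/5}$. It therefore changes each quantity in (S3) by at most $L^Cn^{2/5}=o(N_e\rho)$. Thus (S3) remains valid, and the mode of (5) equals $J^*$ with probability tending to one.

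For (b), the two laws of Theorem 3(a) belong to $\mathcal C_n(\Pi_n^{1-\epsilon})$ and have different true models. The laws of their summaries are within $o(1)$ in total variation. The two error probabilities of any selector therefore sum to at least $1-o(1)$. ∎
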